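# Counting the Middle Byte: A Simpler Proof That Token Counts Hide BPE Boundaries

Claude

*Autonomous unpublished manuscript*

## Abstract

Two BPE tokenizers with the same vocabulary can emit equally many tokens on every input while placing their boundaries differently. Anonymous (2026) proves this for the two orders of the merges $ab$ and $bc$, with an exact count formula, by classifying how possible merges overlap. We prove the full theorem without that classification. Every merge consumes one $b$, and a $b$ is consumed exactly when it follows an $a$ or precedes a $c$. This condition does not involve priorities, so the counts agree, and the formula is inclusion–exclusion for two sets.

## 1 Introduction

A service that hides its tokenizer may still report the length of a text in tokens. Such reports have been used to build offline token counters that make no claim about the true boundaries (Land, 2026). Could enough counts reveal the boundaries too?

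The main theorem of the TokenProbe paper (Anonymous, 2026, Theorem 2) shows that they need not. The two orders of the merges $ab$ and $bc$ split $abc$ differently, yet have the same count function. The proof given there lists the possible merges in the input and establishes which of them can overlap. It then groups them into isolated pairs and $abc$ triples, and adds up the contribution of each group.

We count bytes of the output instead. Priority can change which neighbor a $b$ merges with, but not whether it merges. This observation, which follows directly from the stopping rule of BPE, replaces the whole overlap analysis. After fixing notation (Section 3), we prove every assertion of the theorem from the definitions and compare the two arguments (Section 4). As a by-product, we enlarge the original family of count-equivalent tokenizers (Corollary 2).

## 2 Related Work

**BPE and merge order.** BPE was introduced as a subword tokenizer by Sennrich et al. (2016). Berglund & van der Merwe (2023) formalize it, including a variant that ignores priorities, and give conditions under which exchanging two rules preserves all segmentations. Nidhögg (2026) characterizes when two merge lists define the same segmentation function. The closest work is Anonymous (2026), which treats equal counts with *unequal* segmentations. The construction, the statement, and the count formula of Theorem 1 all come from that paper, and its proof is the only earlier one we know. Our contribution is the derivation of the formula. The short checks on the vocabularies and on $abc$ are essentially the original ones.

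**Maximal matchings.** Our key step is a string version of a folklore fact: a maximal matching covers every vertex that is adjacent to a leaf. Here the leaves are the $a$ just before a $b$ and the $c$ just after it. Graphs whose maximal matchings all have the same size are called equimatchable and have long been studied (Lewin, 1974; Deniz et al., 2017). We use no result from this literature.

## 3 Encoding Model and Vocabularies

We work in the model of Anonymous (2026), over the byte alphabet $\Sigma$. A BPE tokenizer $h$ has a ranked list of merges, where $u\prec v$ means that $u$ outranks $v$. It first splits $x\in\Sigma^*$ into single bytes. While some listed merge matches two adjacent tokens, it applies the best-ranked such merge, taking occurrences from left to right. The final token sequence is $S_h(x)$, and its length is $C_h(x)$. A byte of $x$ is *single* if it forms a token of $S_h(x)$ by itself, and *merged* otherwise.

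The vocabulary $V$ consists of the bytes and the products of the listed merges. The *reachable vocabulary* $V_{\mathrm{eff}}(h)$ is the set of tokens emitted on some input. The *singleton vocabulary* $V_1(h)$ is the set of strings encoded as one token. By definition,

$$V_1(h)\subseteq V_{\mathrm{eff}}(h)\subseteq V. \tag{1}$$

We write $N_u(x)$ for the number of occurrences of $u$ as a substring of $x$.

## 4 Separation: Different Partners, Same Merged $b$'s

**Theorem 1** (Full-domain BPE separation; Anonymous, 2026). *Fix distinct bytes $a,b,c$, and put $V=\Sigma\cup\{ab,bc\}$. Let $h_L$ have the merge list $ab\prec bc$, and let $h_R$ have the merge list $bc\prec ab$. For each tokenizer, the reachable and singleton vocabularies equal $V$. Every $x\in\Sigma^*$ satisfies*

$$C_{h_L}(x)=C_{h_R}(x)=|x|-N_{ab}(x)-N_{bc}(x)+N_{abc}(x), \tag{2}$$

*although $S_{h_L}(abc)=(ab,c)$ and $S_{h_R}(abc)=(a,bc)$.*

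*Proof.* In the output of either tokenizer,

$$\text{a } b \text{ is merged}\iff\text{in } x\text{, it follows an } a \text{ or precedes a } c. \tag{3}$$

The forward direction is immediate. Conversely, that $a$ or $c$ can merge only with this $b$. If the $b$ were single, both would be single, and encoding would not have stopped.

By inclusion–exclusion, there are thus $N_{ab}(x)+N_{bc}(x)-N_{abc}(x)$ merged $b$'s. Each two-byte token contains exactly one $b$ and saves one token, which gives (2).

Finally, each entry of $V$ is encoded as one token, so equality holds throughout (1). On $abc$, the better-ranked merge takes the only $b$. □

Distinctness of the bytes is what makes $a$ merge only rightward, $c$ merge only leftward, and each two-byte token contain just one $b$.

For example, the outputs on $x=abcbcabb$ are

$$S_{h_L}(x)=(a\mathbf b,\ c,\ \mathbf bc,\ a\mathbf b,\ b),\qquad S_{h_R}(x)=(a,\ \mathbf bc,\ \mathbf bc,\ a\mathbf b,\ b).$$

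The first $b$ changes partner, but the same three $b$'s, shown in bold, are merged. Both counts are $8-3=5$.

**Comparison with the original proof.** The argument of Anonymous (2026) starts by noting that merging never makes a new merge possible. It then needs four facts about overlaps:

1. Two occurrences of one rule are disjoint.
2. Occurrences of different rules meet only inside an $abc$.
3. Two occurrences of $abc$ are disjoint.
4. The two pairs inside an $abc$ meet no further occurrence of a rule.

These facts divide the possible merges into independent groups of two kinds, and each kind is then evaluated. The proof above uses none of the four. It does not decompose the input or compare one possible merge with another. Its one substantive step, the converse in (3), concerns two adjacent bytes of the final output. It also interprets the formula: $N_{ab}+N_{bc}-N_{abc}$ is the size of a set of positions that is *the same* for both tokenizers.

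**Other encoders.** The derivation of (2) uses only that $x$ is cut into entries of $V$ with no consecutive tokens $(a,b)$ or $(b,c)$. Hence (2) holds when merges are applied in any sequence until none remains. It also gives the minimum number of tokens in any segmentation over $V$, since a shortest segmentation cannot contain either pair.

**Larger families.** The roles of $a$, $b$, and $c$ can be played by disjoint sets of bytes. This improves the family of size $2^m$ in Anonymous (2026, Corollary 3). The hypothesis on the alphabet is the same, but the family uses $2m^2$ merges instead of $2m$.

**Corollary 2** (More count-equivalent merge orders; proof in Section A.1). *If $m\ge1$ and $3m\le|\Sigma|$, there are $2^m(m!)^{2m}$ BPE tokenizers that share their reachable vocabulary, singleton vocabulary, and count function, and that segment one fixed string in pairwise different ways.*

## 5 Discussion and Conclusion

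The two tokenizers have equal counts because they merge the same occurrences of $b$. Their boundaries differ because priority selects the partner of a $b$ that has two. The original proof is already short, and the gain here is that its overlap analysis can be dropped with no loss in the conclusion. Our argument depends on the outer bytes having only one possible partner, so it makes no claim about arbitrary merge lists.

## AI Use Statement

This paper, including its proofs, was written by a language model. No claim relies on computation.

## A Additional Proofs

### A.1 Proof of Corollary 2

*Proof.* Take disjoint sets $\Sigma_a,\Sigma_b,\Sigma_c\subseteq\Sigma$ of size $m$, and let $a,b,c$ range over them respectively. Use all *left merges* $ab$ and all *right merges* $bc$.

Under any ranking, a byte of $\Sigma_a$ merges only rightward and a byte of $\Sigma_c$ only leftward. As in (3), a byte of $\Sigma_b$ is therefore merged exactly when it follows a byte of $\Sigma_a$ or precedes a byte of $\Sigma_c$. Every two-byte token contains exactly one byte of $\Sigma_b$, so the count does not depend on the ranking. Every vocabulary entry is encoded as one token, so by (1) the reachable and singleton vocabularies do not depend on it either.

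For each $b$, order the $2m$ merges containing $b$ so that left and right merges alternate. There are $2(m!)^2$ such orders. Concatenating the $m$ lists in a fixed order of $\Sigma_b$ gives $2^m(m!)^{2m}$ rankings.

Two different rankings of this form differ on the list of some $b$. Some pair that is consecutive in the first list must then be reversed in the second, since otherwise transitivity would make the lists equal. By alternation, this pair consists of a left merge $ab$ and a right merge $bc$.

Let $z$ be the concatenation of all $m^3$ strings $abc$. In each block, the middle byte is eventually merged. Until then both of its merges are available, because its neighbors have no other partner. The better-ranked one is therefore applied. Any two of the rankings thus split some block of $z$ differently. □
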